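# A SHORT PROOF OF THE CONIC BOUNDS FOR THE p-RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite set of $d\times d$ matrices with a common invariant proper cone, and for $1\le p\le\infty$, Jungers and Protasov bounded the $p$-radius from both sides by the primal and dual conic radii. We give a short self-contained proof of these bounds, with the same constants. It uses one explicit norm and one maximal determinant. For the dual radius of nonnegative matrices, the sharper factor $d^{1/p-1}$ follows from the same norm in two lines. We also show that this factor is valid for every proper cone.

**Key words.** $p$-radius, joint spectral radius, invariant cone, extremal norm, maximal determinant

**AMS subject classifications.** 15A60, 15B48, 52A21

## 1. Introduction.

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a set of real $d\times d$ matrices, and let $\mathcal M^k$ be the list of their $m^k$ products of length $k$, with $\mathcal M^0=\{I\}$. Fix $p\in[1,\infty]$. For a nonnegative function $f$ of a matrix, write

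$$
\langle f(B)\rangle_k=\begin{cases}\Big[m^{-k}\sum_{B\in\mathcal M^k}f(B)^p\Big]^{1/p},&p<\infty,\\[1mm] \max_{B\in\mathcal M^k}f(B),&p=\infty,\end{cases}
$$

and write $\langle f(A)\rangle$ for the same mean over $A\in\mathcal M$. The *$p$-radius* of $\mathcal M$ is

$$
\rho_p=\lim_{k\to\infty}\langle |B|\rangle_k^{1/k}, \tag{1.1}
$$

where $|\cdot|$ denotes the Euclidean norm and its operator norm.

For $p=\infty$ this is the joint spectral radius of Rota and Strang [12]. Finite values of $p$ were introduced by Jia [4] and Wang [13] in the study of subdivision schemes and dilation equations. Formula (1.1) does not say how close a given term is to the limit, so computation requires two-sided estimates.

Jungers and Protasov [5] obtained such estimates for matrices with a common invariant cone $K$, building on the conic approach to the case $p=\infty$ in [11]. They introduced a primal radius $\alpha_p$, a dual radius $\beta_p$, and a constant $h(K)\ge 1/d$. Their main approximation theorem [5, Theorem 3.14] rests on the inequalities

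$$
h(K)\,\alpha_p\le\rho_p\le\alpha_p,\qquad h(K)\,\beta_p\le\rho_p\le\beta_p. \tag{1.2}
$$

For nonnegative matrices they sharpened the second pair to

$$
d^{1/p-1}\beta_p\le\rho_p\le\beta_p \tag{1.3}
$$

[5, Theorem 4.3]. Later work has produced other estimates and algorithms; see [9] and the survey in [8, section 3]. We know of no other proof of (1.2) and (1.3) for general $p$. The NP-hardness theorem of [5] is independent of these bounds and is not treated here.

The proof in [5] has several layers. The upper bounds use growth estimates from [10]. The two lower bounds in (1.2) are proved separately, one with a quoted $\varepsilon$-extremal norm and the other with a specially constructed monotone one. The inequality $h(K)\ge1/d$ uses a cap of minimal volume, a theorem locating the centroid of its base, and the Minkowski–Radon theorem. Finally, (1.3) requires a reduction to irreducible sets, the existence of an optimal functional, and an analysis of its equality conditions.

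In this paper we simplify each of these steps.

- The inequality $h(K)\ge1/d$ comes from a single perturbation of a maximal determinant. No volumes or centroids are needed.
- The scalar $(v,Ax)$, for a suitable pair $x,v$, controls the primal and dual radii at once.
- For (1.3), the required functional is written down explicitly, with no irreducibility assumption and no optimization.

Sections 2–4 contain the whole proof and use only the basic facts about dual cones. Section 5, which is not needed for that proof, extends (1.3) to all proper cones.

Several ingredients are borrowed. The norm in Lemma 3.1 is a variant of the series in [5, Proposition 3.7], an idea that goes back to [12]. The comparison of $\beta_p$ with the adjoint primal radius, the estimate of $\alpha_p$ from the definition of $h$, and the use of an elementary $\ell_p$ inequality for (1.3) all appear in [5]. Maximizing a determinant is the classical way to obtain Auerbach bases, which Epperlein and Wirth [3] applied to extremal norms. It also underlies the approximation of convex bodies by simplices of maximal volume; see [7]. Our Proposition 3.2 differs in that it constrains the norm of the *sum* of the basis vectors. This choice produces $x$ and $v$ together.

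## 2. Cones and conic radii.

Throughout, $K\subset\mathbb R^d$ is a *proper cone*: closed, convex, pointed, and with nonempty interior. We assume that $AK\subset K$ for all $A\in\mathcal M$, and write $y\le_K z$ when $z-y\in K$.

The dual cone $K^*=\{v:(v,y)\ge0\text{ for all }y\in K\}$ is also proper, and $K^{**}=K$. A vector $v$ lies in $\operatorname{int}K^*$ exactly when $(v,y)>0$ on $K\setminus\{0\}$. In that case $|y|\le C(v,y)$ on $K$ for some constant $C$. The set $\mathcal M^*$ of transposed matrices leaves $K^*$ invariant and has the same $p$-radius as $\mathcal M$.

For $x\in\operatorname{int}K$ and $y\in K$, let $r_x(y)$ be the least $t\ge0$ such that $y\le_K tx$. The next two definitions are those of [5].

**DEFINITION 2.1.** *For $x\in\operatorname{int}K$ and $v\in\operatorname{int}K^*$, put*

$$
\alpha_p(x)=\langle r_x(Ax)\rangle,\qquad \beta_p(v)=\sup_{y\in\operatorname{int}K}\frac{\langle (v,Ay)\rangle}{(v,y)}.
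$$

*The conic radii are $\alpha_p=\inf_x\alpha_p(x)$ and $\beta_p=\inf_v\beta_p(v)$. The same quantities for the pair $(\mathcal M^*,K^*)$ are denoted by $\alpha_p^*$ and $\beta_p^*$.*

Thus $\alpha_p^*(v)=\langle r_v(A^*v)\rangle$, with $r_v$ taken in the cone $K^*$. By the definition of $K^*$, for $t\ge0$,

$$
r_v(A^*v)\le t\quad\Longleftrightarrow\quad (v,Ay)\le t\,(v,y)\ \text{ for all }y\in K. \tag{2.1}
$$

**DEFINITION 2.2.** *The constant $h=h(K)$ is the supremum of the numbers $c$ with the following property. Every norm $\|\cdot\|$ on $\mathbb R^d$ admits $x\in\operatorname{int}K$ and $v\in\operatorname{int}K^*$ such that*

$$
\|x\|=1,\qquad c\,r_x(y)\le(v,y)\le\|y\|\quad\text{for all }y\in K. \tag{2.2}
$$

*We put $h^*=h(K^*)$.*

## 3. Bounding the p-radius.

We first construct the norm and then estimate $h$. As usual, $1/p=0$ when $p=\infty$.

**LEMMA 3.1.** *For every $\lambda>\rho_p$ there is a norm $\|\cdot\|$ on $\mathbb R^d$ such that*

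(a) *$\langle\|Ay\|\rangle\le\lambda\|y\|$ for all $y\in\mathbb R^d$;*

(b) *$\|z_1\|+\dots+\|z_d\|\le d^{1-1/p}\,\|z_1+\dots+z_d\|$ for all $z_1,\dots,z_d\in K$.*

*Proof.* Choose a basis $w_1,\dots,w_d$ of $\mathbb R^d$ inside $K^*$. Let $\|y\|$ be the $\ell_p$-norm of the array

$$
Ly=\Big(\lambda^{-k}m^{-k/p}\,(w_i,By)\Big)_{k\ge0,\ B\in\mathcal M^k,\ 1\le i\le d}.
$$

The block with index $k$ has norm $O(\lambda^{-k}\langle|B|\rangle_k)$, which decays geometrically by (1.1). So $\|y\|$ is finite. The map $L$ is linear, and the block $k=0$ makes it injective. Hence $\|\cdot\|$ is a norm.

The products $BA$ with $B\in\mathcal M^k$ and $A\in\mathcal M$ make up $\mathcal M^{k+1}$. Therefore $\langle\|Ay\|\rangle$ is $\lambda$ times the $\ell_p$-norm of $Ly$ with the block $k=0$ deleted. This gives (a).

For $z_j\in K$ the arrays $Lz_j$ are nonnegative. If $p<\infty$, it follows that $\sum_j\|z_j\|^p\le\|\sum_jz_j\|^p$, and Hölder's inequality gives (b). If $p=\infty$, each $\|z_j\|$ is at most $\|\sum_j z_j\|$, which again gives (b). $\square$

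**PROPOSITION 3.2.** *Every proper cone $K\subset\mathbb R^d$ satisfies $h(K)\ge1/d$.*

*Proof.* Fix any norm $\|\cdot\|$. Choose $e_1,\dots,e_d\in K$ to maximize $|\det(e_1,\dots,e_d)|$ subject to $\|e_1+\dots+e_d\|\le1$. The feasible set is compact, since a functional from $\operatorname{int}K^*$ bounds each $|e_j|$ in terms of the sum. The maximum is positive, since $K$ has interior points. So the $e_j$ form a basis, and $x=e_1+\dots+e_d$ is an interior point of $K$ with $\|x\|=1$.

Take coordinates and determinants in this basis, and define $v$ by $(v,y)=\frac1d\sum_jy_j$. By maximality and homogeneity,

$$
\det(z_1,\dots,z_d)\le\|z_1+\dots+z_d\|^d\qquad\text{for all }z_1,\dots,z_d\in K.
$$

Fix $y\in K$, $s\in\mathbb R^d$, and an index $i$. For small $t>0$, apply this inequality to $z_i=(1+ts_i)e_i+ty$ and $z_j=(1+ts_j)e_j$, $j\ne i$. These vectors lie in $K$ and sum to $x+t(s+y)$, so

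$$
(1+ts_i+ty_i)\prod_{j\ne i}(1+ts_j)\le\big(1+t\|s+y\|\big)^d .
$$

Comparing the terms of first order in $t$ gives

$$
y_i+d\,(v,s)\le d\,\|s+y\|.
$$

With $y=0$ this says that $(v,s)\le\|s\|$ for all $s$. With $s=-y$ it says that $y_i\le d\,(v,y)$ for every $i$. As all the $e_i$ lie in $K$, we obtain

$$
y\le_K d\,(v,y)\,x\qquad\text{for all }y\in K.
$$

In particular, $y\in K$ and $(v,y)\le0$ force $y=0$, so $v\in\operatorname{int}K^*$. Thus (2.2) holds with $c=1/d$. $\square$

### 3.1. The upper bounds.

These follow by iterating a one-step inequality.

**PROPOSITION 3.3.** *We have $\rho_p\le\beta_p\le\alpha_p^*$ and $\rho_p\le\beta_p^*\le\alpha_p$.*

*Proof.* Let $v\in\operatorname{int}K^*$. By (2.1), $(v,Ay)\le r_v(A^*v)\,(v,y)$ on $K$. Taking the mean over $A$ gives $\beta_p(v)\le\alpha_p^*(v)$.

By continuity, $\langle(v,Ay)\rangle\le\beta_p(v)\,(v,y)$ on all of $K$. Induction on $k$ gives

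$$
\langle(v,By)\rangle_k\le\beta_p(v)^k\,(v,y),\qquad y\in K.
$$

Take $y=u_1+\dots+u_d$, where the $u_j\in K$ form a basis. Every $B$ that leaves $K$ invariant satisfies $|B|\le C_1\sum_j|Bu_j|\le C_2\,(v,By)$, with constants independent of $B$. Hence $\rho_p\le\beta_p(v)$ by (1.1).

Taking the infimum over $v$ proves the first chain. The second is the first one for $(\mathcal M^*,K^*)$. $\square$

### 3.2. The lower bounds.

By Proposition 3.3, it suffices to treat $\alpha_p$ and $\alpha_p^*$. One pair $x,v$ serves for both.

**PROPOSITION 3.4.** *We have $\max\{h,h^*\}\cdot\max\{\alpha_p,\alpha_p^*\}\le\rho_p$.*

*Proof.* Let $\lambda>\rho_p$ and $0<c<h$. Take $x,v$ satisfying (2.2) for the norm of Lemma 3.1, and let $A\in\mathcal M$. Putting $y=Ax$ in (2.2) gives

$$
c\,r_x(Ax)\le(v,Ax).
$$

Also, (2.2) says that $cy\le_K(v,y)\,x$ for $y\in K$. Applying $A$ and then $v$ gives $c\,(v,Ay)\le(v,Ax)(v,y)$. By (2.1), this means that

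$$
c\,r_v(A^*v)\le(v,Ax).
$$

Taking means over $A$, we find

$$
c\max\{\alpha_p,\alpha_p^*\}\le\langle(v,Ax)\rangle\le\langle\|Ax\|\rangle\le\lambda .
$$

Let $c\to h$ and $\lambda\to\rho_p$. The same argument for $(\mathcal M^*,K^*)$ gives the bound with $h^*$. $\square$

### 3.3. The two-sided estimate.

Propositions 3.2–3.4 together give the main theorem.

**THEOREM 3.5.** *Let a finite set $\mathcal M$ of $d\times d$ matrices leave a proper cone $K$ invariant, and let $p\in[1,\infty]$. Then $H=\max\{h,h^*\}$ is at least $1/d$, and*

$$
H\max\{\alpha_p,\alpha_p^*,\beta_p,\beta_p^*\}\ \le\ \rho_p\ \le\ \min\{\alpha_p,\alpha_p^*,\beta_p,\beta_p^*\}=\min\{\beta_p,\beta_p^*\}.
$$

This contains (1.2) and [5, Theorem 3.14]. That theorem has the same upper bound, and its lower bound is $\max\{h\alpha_p,h\beta_p,h^*\alpha_p^*,h^*\beta_p^*\}$.

The approximation scheme of [5] follows at once. The list $\mathcal M^k$ leaves $K$ invariant and has $p$-radius $\rho_p^k$. Let $b_k$ be the $k$th root of $\min\{\beta_p,\beta_p^*\}$ computed for $\mathcal M^k$. Then

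$$
d^{-1/k}\,b_k\le H^{1/k}\,b_k\le\rho_p\le b_k. \tag{3.1}
$$

## 4. Nonnegative matrices.

For $K=\mathbb R^d_+$, the values of our norm on the coordinate vectors already define a good functional.

**THEOREM 4.1.** *For every finite set of nonnegative $d\times d$ matrices and every $p\in[1,\infty]$, the radii associated with $K=\mathbb R^d_+$ satisfy*

$$
d^{1/p-1}\max\{\beta_p,\beta_p^*\}\le\rho_p\le\min\{\beta_p,\beta_p^*\}. \tag{4.1}
$$

*Proof.* Let $\lambda>\rho_p$, take the norm of Lemma 3.1, and put $D=d^{1-1/p}$. Set $v_j=\|e_j\|>0$, where $e_1,\dots,e_d$ is now the standard basis. For $y\in K$ we have $(v,y)=\sum_j\|y_je_j\|$. The triangle inequality and Lemma 3.1(b) give

$$
\|y\|\le(v,y)\le D\|y\|,\qquad y\in K. \tag{4.2}
$$

Consequently,

$$
\langle(v,Ay)\rangle\le D\,\langle\|Ay\|\rangle\le D\lambda\|y\|\le D\lambda\,(v,y). \tag{4.3}
$$

So $\beta_p\le D\lambda$, and we let $\lambda\to\rho_p$. Transposition gives the bound for $\beta_p^*$. The upper bound is Proposition 3.3. $\square$

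This proves (1.3). Together with Theorem 3.5, it also gives the combined estimate [5, (4.6)].

## 5. An extension and an example.

The orthant was used only to obtain (4.2). For other cones a separation argument gives the same inequality. Comparing a norm with a linear functional on a cone in this way is classical; see [1, 6]. What matters here is that only $d$ summands are needed, so that Lemma 3.1(b) applies.

**THEOREM 5.1.** *Inequality (4.1) holds for every finite set of $d\times d$ matrices with a common invariant proper cone and every $p\in[1,\infty]$.*

*Proof.* Keep the notation $\lambda$, $\|\cdot\|$, $D$ of the previous proof. It suffices to find $v$ satisfying (4.2). Such a $v$ lies in $\operatorname{int}K^*$, and (4.3) and the rest of that proof then apply unchanged.

Let $S=\{y\in K:\|y\|=1\}$. Its convex hull is compact and avoids the origin, because $K$ is pointed. Let $z$ be a point of least norm in this hull, and put $\delta=\|z\|>0$. Separating the hull from the open ball of radius $\delta$ gives a vector $v$ with

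$$
(v,y)\ge1\ \text{ for }y\in S,\qquad (v,y)\le\|y\|/\delta\ \text{ for }y\in\mathbb R^d.
$$

Thus $\|y\|\le(v,y)\le\|y\|/\delta$ on $K$, and it remains to show that $1/\delta\le D$.

The two displayed inequalities force $(v,z)=1$. Hence $z$ is a convex combination of points of $S$ in the hyperplane $\{y:(v,y)=1\}$, which has dimension $d-1$. Carathéodory's theorem [2, Chapter I] states that, in dimension $n$, every point of a convex hull is a convex combination of at most $n+1$ of the generating points. So $z=\sum_{j=1}^dt_ju_j$ with $u_j\in S$, $t_j\ge0$, and $\sum_jt_j=1$. By Lemma 3.1(b),

$$
1=\sum_{j=1}^d\|t_ju_j\|\le D\|z\|=D\delta.\qquad\square
$$

Applying the theorem to $\mathcal M^k$ improves the cone-independent factor in (3.1).

**COROLLARY 5.2.** *Under the assumptions of Theorem 5.1, $d^{-(1-1/p)/k}\,b_k\le\rho_p\le b_k$ for all $k\ge1$.*

*Example.* Let $K=\mathbb R^d_+$, $m=d$, and $A_iy=y_i\,(1,\dots,1)^T$. Since $A_iA_j=A_j$, we have $\rho_p=1$. For $v>0$ put $\sigma=\sum_iv_i$, so that $(v,A_iy)=\sigma y_i$.

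Letting $y$ tend to $e_j$, where $v_j$ is the smallest coordinate of $v$, gives

$$
\beta_p(v)\ge d^{-1/p}\sigma/v_j\ge d^{1-1/p}.
$$

By (2.1), $r_v(A_i^*v)=\sigma/v_i$, and therefore

$$
\alpha_p^*(v)\ge\frac1d\sum_i\frac{\sigma}{v_i}\ge d .
$$

So for every $d$ and $p$, neither the factor $d^{1/p-1}$ in (4.1) nor the universal factor $1/d$ in Theorem 3.5 can be increased.

## 6. Conclusion.

The conic bounds of Jungers and Protasov follow from an explicit $\ell_p$-type norm and a basis of maximal determinant in the cone. The same norm gives the sharper factor for the dual radius, directly for the orthant and by Carathéodory's theorem for any proper cone. These statements concern accuracy only. For nonnegative matrices the radii can be computed by the convex programs of [5, section 4], and we make no claim about the cost of computing them for other cones.
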